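# Solution Path of the Perturbed KKT System for Nonsmooth Stochastic Programming: Lipschitz Estimates in the Mean without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how Karush-Kuhn-Tucker (KKT) pairs of a stochastic program with expectation constraints depend on the probability measure. Each integrand is the sum of a function smooth in the decision variable and a Lipschitz definable (for example, semialgebraic) function, with bounds uniform in the random vector. Perturbations are measured by the Prokhorov or the Wasserstein distance, together with a first-order distance for the smooth parts. We prove that, for every reference measure and almost every tilt of the objective and shift of the constraints, each local minimizer continues to a KKT pair of the perturbed problem. A perturbation of size $\delta$ moves the pair by at most $L\delta$, as long as $L\delta$ is below a radius determined by the minimizer. On bounded regions, the mean of $L$ over tilts and shifts is bounded independently of the measure and of $\delta$. No constraint qualification, second-order condition or density is assumed. For convex problems this gives an $L^1$ estimate of the truncated error that is linear in the distance, for all pairs of measures. At a prescribed KKT pair, we obtain a pointwise Lipschitz estimate in the Prokhorov sense if the multiplier is unique, the second-order sufficient condition holds, the expected functions are $C^2$, and the reference measure has a bounded, compactly supported density.

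**Keywords** Stochastic nonlinear programming; stability analysis; nonsmooth integrands; Prokhorov distance; Wasserstein distance; definable functions

**MR(2010) Subject Classification** 90C31; 90C15

## 1. Introduction

Let $\Xi\subset\mathbb R^m$ be closed, and let $\mathcal P(\Xi)$ be the set of Borel probability measures on $\Xi$. For $Q\in\mathcal P(\Xi)$ and $w=(a,b)\in\mathbb R^n\times\mathbb R^p$, we are concerned with the problem

$$
\min_{x\in\mathbb R^n}\ g_0(x,Q)-\langle a,x\rangle\quad\text{s.t.}\quad g_i(x,Q)\le b_i,\quad i=1,\dots,p,\tag{1.1}
$$

where $g_i(x,Q):=\int_\Xi G_i(x,\xi)\,\mathrm dQ(\xi)$. We call it problem $(Q,w)$. Its KKT pairs $z=(x,\lambda)$ are the solutions of

$$
a\in\partial g_0(x,Q)+\sum_{i=1}^p\lambda_i\partial g_i(x,Q),\qquad 0\le\lambda_i\perp b_i-g_i(x,Q)\ge0,\tag{1.2}
$$

where $\partial$ is the Clarke subdifferential in $x$. The set of these pairs is denoted by $Z(Q,w)$.

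Zhang, Gao and Guo [1, Theorem 3.7] treated $w=0$ and integrands with Lipschitz second derivatives in $x$. They assumed the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC) at a local minimizer for a measure $P$. They obtained KKT pairs $z(Q)$ with $\|z(Q)-z(P)\|\le L\,\mathbf d(P,Q)$, where $\mathbf d$ compares the expectations of the integrands and of their first two derivatives. The other results closest to ours are the following.

- Robinson [2, 3] and Dontchev and Rockafellar [4] established Lipschitz and upper Lipschitz behaviour of KKT pairs of smooth programs under constraint qualifications and second-order conditions.
- For nonsmooth integrands, quadratic growth gives a Hölder estimate of order $1/2$ for optimal solutions in the Wasserstein distance; see Römisch [5]. Shapiro [6] and Römisch and Schultz [7] obtained Lipschitz estimates under growth conditions, in distances that control subgradients. Liu, Römisch and Xu [8] studied stochastic generalized equations.
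- Le [9] proved graphical convergence of set-valued integrals, and stability of critical points, under perturbations of the measure. Tian and Royset [10] proved laws of large numbers in the Lipschitz pseudometric.
- Spingarn and Rockafellar [11] showed that the regularity conditions hold for almost every $w$ in sufficiently smooth programs. Drusvyatskiy, Ioffe and Lewis [12] proved generic stability for semialgebraic problems.

The generic results do not settle the nonsmooth stochastic case. An expectation of semialgebraic functions need not be semialgebraic, and for discrete measures these results give no bound independent of the number of scenarios. Our aim is a linear estimate that holds for every measure.

Under Assumptions 3.1 and 3.2 below, which allow Lipschitz semialgebraic integrands, we prove three results.

1. Theorem 3.5 removes LICQ, SSOSC and differentiability for every $P$ and almost every $w$. Each local minimizer continues to a KKT pair under small perturbations. On bounded regions the Lipschitz factor has a mean in $w$ bounded independently of $P$ and of the size of the perturbation. For almost every fixed $w$, the estimate is linear up to a logarithmic factor.
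2. Theorem 3.6 gives, for convex integrands, a Lipschitz estimate in the mean for the truncated error, valid for all pairs of measures. It extends to KKT pairs the fact that the $L^1$ distance between quantile functions is the Wasserstein distance.
3. Theorem 3.7 gives a pointwise estimate at $w=0$. It assumes $C^2$ expected functions, a unique multiplier, second-order sufficiency and, if nonsmooth terms are present, a bounded density with bounded support. It contains [1, Theorem 3.7].

To our knowledge, estimates of the first two kinds are new. Their proof combines two known ideas: bounding near-critical sets through the uniform finiteness of definable fibres, as in Yomdin and Comte [13], and estimating the volume of an average of convex sets by random determinants, as in Vitale [14]. The step that links them is Proposition 2.2.

Section 2 contains the auxiliary estimates. Section 3 proves the three theorems and gives examples of sharpness. Section 4 concludes.

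Throughout, $\mathbf B$ is the closed Euclidean unit ball. *Definable* refers to a fixed o-minimal expansion of the real field; the reader may take it to mean semialgebraic. We use definable choice, uniform finiteness, piecewise monotonicity and piecewise $C^1$ smoothness from [15], and the calculus of $\partial\varphi$ and its support function $\varphi^\circ$ from [16]. The Wasserstein and Prokhorov distances are

$$
W_1(P,Q)=\min\mathbb E\|\xi-\eta\|,\qquad \pi(P,Q)=\min\{\delta\ge 0:\ \Pr(\|\xi-\eta\|>\delta)\le\delta\},
$$

where the minima run over couplings $\xi\sim P$, $\eta\sim Q$; see [17, Chapter 11]. We write $Q_t:=(1-t)P+tQ$ and $[P,Q]:=\{Q_t:0\le t\le1\}$.

## 2. Preliminary estimates

**Lemma 2.1** *Let $B\subset\mathbb R^k$ be a ball and $\phi_\sigma:B\to\mathbb R^k$ a uniformly bounded definable family of maps. Then $\sup_\sigma\int_B|\det D\phi_\sigma|\,\mathrm dy<\infty$.*

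**Proof** Each $\phi_\sigma$ is $C^1$ on an open set of full measure. A point of this set with nonzero Jacobian is isolated in its fibre. By uniform finiteness, the number of isolated points of a fibre is bounded independently of $\sigma$ and of the fibre. The area formula gives the claim. □

Let $\psi_i:\mathbb R^k\times\mathbb R^m\to\mathbb R$ be finitely many definable functions, each Lipschitz on $B'\times\mathbb R^m$ for every bounded $B'$. For $0<r\le2$, set

$$
A_i(y,\zeta,r):=\{\nabla_y\psi_i(q):\ \psi_i\text{ is differentiable at }q,\ \|q-(y,\zeta)\|<r\},
$$

$$
\mathcal A(y,\zeta,r):=\sum_i\big(A_i(y,\zeta,r)-A_i(y,\zeta,r)\big)+r\mathbf B.
$$

For $\sigma=(\zeta_1,r_1,\dots,\zeta_k,r_k)$, define

$$
D(y,\sigma):=\sup\{|\det(v_1,\dots,v_k)|:\ v_l\in\mathcal A(y,\zeta_l,r_l),\ l=1,\dots,k\}.
$$

At a kink, $\mathcal A$ does not shrink as $r\to0$. Nevertheless, the following estimate holds.

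**Proposition 2.2** *For every ball $B\subset\mathbb R^k$ there is a constant $C$ such that, for all $\sigma$,*

$$
\int_B D(y,\sigma)\,\mathrm dy\le C\,r_1\cdots r_k.\tag{2.1}
$$

**Proof** The function $D$ is definable, finite and positive. By definable choice, select vectors $v_l$ with $|\det(v_1,\dots,v_k)|\ge D/2$, together with representations

$$
v_l=\sum_i\big[\nabla_y\psi_i(q_{li})-\nabla_y\psi_i(q'_{li})\big]+r_lc_l,\qquad\|c_l\|\le1,
$$

all depending definably on $(y,\sigma)$. Let $\ell$ be a common Lipschitz constant of the $\psi_i$ on $(B+3\mathbf B)\times\mathbb R^m$.

Fix $l,i$ and omit these indices. Write

$$
q=(y,\zeta)+r\omega,\qquad q'=(y,\zeta)+r\omega',\qquad h:=\frac{\psi(q)-\psi(q')}{r}.
$$

The functions $\omega,\omega',h$ are definable in $(y,\sigma)$, and $\|\omega\|,\|\omega'\|<1$, $|h|\le2\ell$. For fixed $\sigma$ they are $C^1$ in $y$ outside a null set. Since $\psi$ is differentiable at $q$ and $q'$, the chain rule gives there

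$$
\nabla_y\psi(q)-\nabla_y\psi(q')=r\big[\nabla h-(D\omega)^T\nabla\psi(q)+(D\omega')^T\nabla\psi(q')\big].
$$

Also, $c_l$ is a combination of the gradients of the coordinate functions of $y$.

Thus $v_l/r_l$ is a linear combination, with coefficients bounded by $\max\{1,\ell\}$, of the $y$-gradients of a fixed finite list of bounded definable functions of $(y,\sigma)$. Expanding the determinant bounds $D/(r_1\cdots r_k)$ by a constant times a finite sum of absolute Jacobians of uniformly bounded definable families. Lemma 2.1 applies to each term. □

The next result is needed only for Theorem 3.7. It is a quantitative form of the oscillation argument of Billingsley and Topsøe [18].

**Proposition 2.3** *Let $P$ have a bounded density and bounded support, and let $\phi_\sigma:\mathbb R^m\to\mathbb R$ be a uniformly bounded definable family. Then there is a constant $C$ such that, for all $Q$,*

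$$
\sup_\sigma\Big|\int\phi_\sigma\,\mathrm dQ-\int\phi_\sigma\,\mathrm dP\Big|\le C\pi(P,Q).
$$

**Proof** Let $\delta=\pi(P,Q)$. Put $\phi^0=\phi_\sigma$ and $\phi^j(\xi)=\sup_{|s|\le\delta}\phi^{j-1}(\xi+se_j)$, where $e_j$ is the $j$th coordinate vector. These are uniformly bounded definable families with parameters $(\sigma,\delta)$. On every coordinate line they have a uniformly bounded number of monotone pieces, so their variation is at most some constant $C'$.

The integral of $\phi^j-\phi^{j-1}\ge0$ over a line parallel to $e_j$ is therefore at most $2C'\delta$. By Fubini's theorem and the assumption on $P$, we get $\int(\phi^m-\phi^0)\,\mathrm dP\le C''\delta$.

In an optimal coupling, $\phi_\sigma(\eta)\le\phi^m(\xi)$ outside an event of probability at most $\delta$. Hence

$$
\int\phi_\sigma\,\mathrm dQ-\int\phi_\sigma\,\mathrm dP\le(C''+2\sup|\phi_\sigma|)\delta.
$$

Apply the same argument to $-\phi_\sigma$. □

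The following lemma lets us treat the two distances together.

**Lemma 2.4** *Let $0<\delta\le1/3$. Let $\mathcal Q$ be either $\{Q:\pi(P,Q)\le\delta\}$ or a segment $[P,Q]$ with $W_1(P,Q)\le\delta$. Then there is a random pair $(\zeta,r)$ taking finitely many values in $\mathbb R^m\times[0,1]$, with $\mathbb Er\le3\delta$, such that every member of $\mathcal Q$ is the law of some $\eta$ coupled with $(\zeta,r)$ so that $\Pr(\|\eta-\zeta\|>r)\le3\delta$.*

**Proof** Let $\xi\sim P$, and let $\zeta$ be a finitely valued function of $\xi$ with $\Pr(\|\zeta-\xi\|>\delta)\le\delta$. In the first case, take $r=2\delta$.

In the second case, let $(\xi,\xi')$ be an optimal coupling for $W_1$, and put

$$
r=\min\{1,\ \delta+\delta\lceil\|\xi-\xi'\|/\delta\rceil\}.
$$

Then $\mathbb Er\le3\delta$. The event that $\|\zeta-\xi\|>\delta$ or $\|\xi-\xi'\|>1/2$ has probability at most $3\delta$. Outside it, both $\xi$ and $\xi'$ are within $r$ of $\zeta$. For $Q_t$, use an independent coin to take $\eta=\xi'$ with probability $t$, and $\eta=\xi$ otherwise. □

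**Lemma 2.5** *Let $S$ be a connected set containing $\bar z$. Suppose that $\{z\in S:\|z-\bar z\|<\varepsilon\}$ is covered by $N$ balls of radius $\delta$, and that $2N\delta<\varepsilon$. Then $S\subset\bar z+2N\delta\mathbf B$.*

**Proof** The values of $\|z-\bar z\|$ on $S$ form an interval starting at $0$. Its part below $\varepsilon$ is covered by $N$ intervals of length $2\delta$. □

Finally, we recall two facts about the Brouwer degree.

**Proposition 2.6** *(i) (Amann [19]) Let $O\subset\mathbb R^n$ be open, $\varphi\in C^1(O)$ and $\alpha<\beta$. Suppose that $\Omega=\{\varphi<\beta\}$ is bounded with closure in $O$, that some closed ball $B'$ satisfies $\{\varphi\le\alpha\}\subset B'\subset\Omega$, and that $\nabla\varphi\ne0$ on $\{\alpha\le\varphi\le\beta\}$. Then $\deg(\nabla\varphi,\Omega,0)=1$.*

*(ii) (Leray-Schauder alternative; see [20]) Let $B$ be a closed ball and $H:[0,1]\times B\to\mathbb R^n$ be continuous. Suppose that $H(0,\cdot)$ has no zero on $\operatorname{bd}B$ and has nonzero degree on $\operatorname{int}B$. Then $H^{-1}(0)$ contains a compact connected set meeting both $\{0\}\times B$ and $(\{1\}\times B)\cup([0,1]\times\operatorname{bd}B)$.*

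## 3. The solution path of the KKT system

We write $G_i=U_i+V_i$ for $i=0,\dots,p$, and impose the following conditions.

**Assumption 3.1** *Each $U_i:\mathbb R^n\times\Xi\to\mathbb R$ is Borel in $\xi$ and differentiable in $x$. On every bounded set of $x$, the functions $U_i$ and $\nabla_xU_i$ are bounded and $\nabla_xU_i$ is Lipschitz in $x$, uniformly in $\xi$.*

**Assumption 3.2** *Each $V_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is definable. It is bounded and Lipschitz on $B\times\mathbb R^m$ for every bounded $B$.*

Either part may vanish. The integrands of [1] have $V_i=0$. If $\Xi$ is bounded, every locally Lipschitz definable function on $\mathbb R^n\times\mathbb R^m$ satisfies Assumption 3.2 after $\xi$ is projected onto a box containing $\Xi$. This covers linear recourse costs with a nonempty bounded dual polyhedron and random technology matrix, conditional value-at-risk constraints with piecewise polynomial losses, and piecewise polynomial losses of ReLU networks.

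Fix $R\ge1$. With $u_i(x,Q):=\int U_i(x,\xi)\,\mathrm dQ(\xi)$, define

$$
\mathbf d_{\mathcal F}(P,Q):=\max_i\sup_{\|x\|\le R+1}\big(|u_i(x,P)-u_i(x,Q)|+\|\nabla u_i(x,P)-\nabla u_i(x,Q)\|\big).
$$

This involves only the smooth parts, and is at most a constant times the distance used in [1]. Put

$$
\Gamma(P,\delta):=\{Q\in\mathcal P(\Xi):\ \mathbf d_{\mathcal F}(P,Q)\le\delta,\ \pi(P,Q)\le\delta\}.
$$

For $0<\delta\le1/3$, a *$\delta$-family at $P$* is either $\Gamma(P,\delta)$ or a segment $[P,Q]$ with $\mathbf d_{\mathcal F}(P,Q)\le\delta$ and $W_1(P,Q)\le\delta$. Such a family is convex and contains $P$.

**Proposition 3.3** *Under Assumptions 3.1 and 3.2, there is a constant $C$, depending only on the integrands and $R$, with the following property. For every $P$, every $\delta$ and every $\delta$-family $\mathcal Q$ at $P$, there is an integer-valued Borel function $N_{\mathcal Q}$ with*

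$$
\int_{R\mathbf B}N_{\mathcal Q}(w)\,\mathrm dw\le C\tag{3.1}
$$

*such that, for each $w\in R\mathbf B$, the set $\bigcup_{Q\in\mathcal Q}Z(Q,w)\cap(R+1)\mathbf B$ is covered by $N_{\mathcal Q}(w)$ balls of radius $\delta$.*

**Proof** The constants below depend only on the integrands and $R$. It suffices to treat the KKT pairs with a fixed support $I=\{i:\lambda_i>0\}$ and then sum over $I$. Put $k=n+|I|$, $y=(x,\lambda_I)$ and $B=(R+2)\mathbf B\subset\mathbb R^k$. With $\lambda_0:=1$, define

$$
\psi_i(y,\xi):=\lambda_iV_i(x,\xi)\quad(i\in I\cup\{0\}),\qquad u(y,Q):=\sum_{i\in I\cup\{0\}}\lambda_iu_i(x,Q).
$$

Let the pair $(\zeta,r)$ of Lemma 2.4 take the values $(\zeta_j,r_j)$ with probabilities $p_j$. Put $s_j=r_j+2\delta$, so that $s_j\le2$ and $\sum_jp_js_j\le5\delta$. Define the compact convex sets

$$
K_{ij}(y):=\operatorname{cl\,conv}A_i(y,\zeta_j,s_j),\qquad K(y):=\nabla u(y,P)+\sum_jp_j\sum_iK_{ij}(y)+C_1\delta\mathbf B,
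$$

where $C_1\ge1$ is chosen below.

*Step 1: an inclusion.* Let $Q\in\mathcal Q$, and let $(x',\lambda')\in Z(Q,w)\cap(R+1)\mathbf B$ have support $I$. Put $y'=(x',\lambda'_I)$. We claim that

$$
(a,b_I)\in K(y)\quad\text{whenever }\|y-y'\|\le\delta.\tag{3.2}
$$

Take a unit vector $\tau=(d,c)\in\mathbb R^n\times\mathbb R^I$, and put $c_0=0$. Since $b_i=g_i(x',Q)$ for $i\in I$, (1.2) and Fatou's lemma give

$$
\begin{aligned}
\langle(a,b_I),\tau\rangle&\le\langle\nabla u(y',Q),\tau\rangle+\sum_i\int\big[\lambda_i'V_i(\cdot,\eta)^\circ(x';d)+c_iV_i(x',\eta)\big]\,\mathrm dQ(\eta)\\
&\le\langle\nabla u(y',Q),\tau\rangle+\sum_i\int\psi_i^\circ\big((y',\eta);(\tau,0)\big)\,\mathrm dQ(\eta).
\end{aligned}
$$

The second inequality follows by keeping $\lambda'$ and $\eta$ fixed in the upper limit defining $\psi_i^\circ$.

Now use the coupling of Lemma 2.4. If $(\zeta,r)=(\zeta_j,r_j)$ and $\|\eta-\zeta_j\|\le r_j$, then $\|(y',\eta)-(y,\zeta_j)\|<s_j$. By Clarke's gradient formula, the last integrand is then at most the support function of $K_{ij}(y)$ at $\tau$. The remaining event has probability at most $3\delta$, and the integrands and support functions are uniformly bounded.

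Finally, Assumption 3.1 and $\mathbf d_{\mathcal F}(P,Q)\le\delta$ give $\nabla u(y',Q)-\nabla u(y,P)=O(\delta)$. For a sufficiently large $C_1$, comparison of support functions proves (3.2).

*Step 2: the volume of $K(y)$.* Every compact convex set $K\subset\mathbb R^k$ satisfies

$$
\operatorname{vol}K\le2^k\max\{|\det(v_1,\dots,v_k)|:v_l\in K-K\}.
$$

Indeed, if the maximum is positive, Cramer's rule shows that every element of $K-K$ has coordinates in $[-1,1]$ in a maximizing basis. If it is zero, $K$ lies in a hyperplane.

Since $s_j\ge2\delta$,

$$
K(y)-K(y)\subset C_1\sum_jp_j\operatorname{cl\,conv}\mathcal A(y,\zeta_j,s_j).
$$

The absolute determinant is convex in each column. Therefore

$$
\operatorname{vol}K(y)\le\Theta(y):=(2C_1)^k\sum_{j_1,\dots,j_k}p_{j_1}\cdots p_{j_k}\,D\big(y,(\zeta_{j_l},s_{j_l})_{l=1}^k\big).
$$

By Proposition 2.2,

$$
\int_B\Theta(y)\,\mathrm dy\le C_2\Big(\sum_jp_js_j\Big)^k\le C_2(5\delta)^k.\tag{3.3}
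$$

The number of values of $(\zeta,r)$ has disappeared from this bound.

*Step 3: counting.* Averaging over translations and using (3.3), we find a translate $Y$ of the lattice $(\delta/\sqrt k)\mathbb Z^k$ such that

$$
\sum_{y\in Y\cap B}\Theta(y)\le C_2(5\sqrt k)^k.
$$

Let $N_I(w)$ be the number of $y\in Y\cap B$ with $(a,b_I)\in K(y)$. This function is Borel, and

$$
\int_{R\mathbf B}N_I(w)\,\mathrm dw\le(2R)^{p-|I|}\sum_{y\in Y\cap B}\operatorname{vol}K(y)\le C_3.
$$

Every $y'$ in Step 1 lies within $\delta$ of a point of $Y\cap B$, and this point is counted by $N_I(w)$ because of (3.2). Take $N_{\mathcal Q}=\sum_IN_I$. □

From now on we fix the functions $N_{\mathcal Q}$ and put $L_{\mathcal Q}:=2N_{\mathcal Q}$. In the next proposition, the exact penalty property follows Clarke's generic calmness argument [16, Section 6.4].

**Proposition 3.4** *Let Assumptions 3.1 and 3.2 hold, and let $P\in\mathcal P(\Xi)$. For almost every $w$:*

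*(i) every bounded subset of $Z(P,w)$ is finite;*

*(ii) every local minimizer $\bar x$ of problem $(P,w)$ has exactly one multiplier and, for all large $M$, is a local minimizer of*

$$
\varphi(x):=g_0(x,P)-\langle a,x\rangle+M\sum_{i=1}^p\big(g_i(x,P)-b_i\big)^+.\tag{3.4}
$$

**Proof** For $w\in R\mathbf B$, the cardinality of $Z(P,w)\cap(R+1)\mathbf B$ is at most $\liminf_{\nu\to\infty}N_{\Gamma(P,1/\nu)}(w)$. This is finite almost everywhere by Fatou's lemma. Applying this to all integer radii proves (i).

For a closed ball $B$ with rational centre and radius, let $\vartheta_B(a,b)$ be the optimal value of problem $(P,w)$ restricted to $B$. This function is lower semicontinuous, and it is nonincreasing in the direction $(0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Consider the set where $\vartheta_B$ is finite and

$$
\inf_{t\in\mathbb Q\cap(0,1]}\frac{\vartheta_B(a,b+t\mathbf 1)-\vartheta_B(a,b)}{t}=-\infty.
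$$

It is Borel. By differentiation of monotone functions, it meets each line in that direction in a null set, so it is null. Remove these sets for all $B$.

A local minimizer $\bar x$ is optimal on some such $B$ with $\bar x\in\operatorname{int}B$. By monotonicity, for some $M$ we have

$$
\vartheta_B(a,b+t\mathbf 1)\ge\vartheta_B(a,b)-Mt\qquad(0\le t\le1).
$$

For $x$ near $\bar x$, take $t=\max_i(g_i(x,P)-b_i)^+$. This gives $\varphi(x)\ge\varphi(\bar x)$, for this and every larger $M$. The sum and maximum rules applied to $0\in\partial\varphi(\bar x)$ yield a multiplier. The multiplier set is convex, so by (i) it is a singleton. □

We can now prove the main result.

**Theorem 3.5** *Let Assumptions 3.1 and 3.2 hold, and let $P\in\mathcal P(\Xi)$ be arbitrary. For almost every $w\in R\mathbf B$, the following is true. Let $\bar x$ be any local minimizer of problem $(P,w)$ whose unique KKT pair $\bar z=(\bar x,\bar\lambda)$ lies in $R\mathbf B$. Then there is $\varepsilon\in(0,1]$, independent of the perturbation, such that:*

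*(i) for every $\delta$-family $\mathcal Q$ at $P$ with $L_{\mathcal Q}(w)\delta<\varepsilon$ and every $Q\in\mathcal Q$, there is $z(Q)\in Z(Q,w)$ with*

$$
\|z(Q)-\bar z\|\le L_{\mathcal Q}(w)\,\delta,\tag{3.5}
$$

*and $z(Q)$ is joined to $\bar z$ by a connected set of KKT pairs of the problems $(Q_t,w)$;*

*(ii) for every $\gamma>1$, if $\Delta:=\max\{\mathbf d_{\mathcal F}(P,Q),\pi(P,Q)\}>0$ is sufficiently small, then some $z(Q)\in Z(Q,w)$ satisfies $\|z(Q)-\bar z\|\le\Delta|\log\Delta|^\gamma$.*

*Here $\int_{R\mathbf B}L_{\mathcal Q}(w)\,\mathrm dw\le2C$, with $C$ independent of $P$, $\delta$ and $\mathcal Q$.*

**Proof** Take $w$ as in Proposition 3.4. Choose $M>1+\|\bar\lambda\|$ such that $\bar x$ locally minimizes (3.4). Consider, for $(x,\lambda)\in\mathbb R^n\times[0,M]^p$, the system

$$
a\in\partial g_0(x,Q)+\sum_{i=1}^p\lambda_i\partial g_i(x,Q),\qquad
\lambda_i=\begin{cases}0&\text{if }g_i(x,Q)<b_i,\\ M&\text{if }g_i(x,Q)>b_i.\end{cases}\tag{3.6}
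$$

Every solution at distance less than $1$ from $\bar z$ has all $\lambda_i<M$, and is therefore a KKT pair.

*Step 1: isolation.* Suppose that $(x_\nu,\lambda_\nu)$ solve (3.6) for $P$ and $x_\nu\to\bar x$. Every cluster point of $\lambda_\nu$ is a multiplier at $\bar x$, so $\lambda_\nu\to\bar\lambda$. These pairs are eventually KKT pairs, and hence equal $\bar z$ by Proposition 3.4(i).

Thus we can choose $\varepsilon\le1$ such that $\bar z$ is the only solution for $P$ with $x\in B:=\bar x+\varepsilon\mathbf B$. Every local minimizer of $\varphi$ yields a solution of (3.6). After decreasing $\varepsilon$, it follows that $\bar x$ is the unique minimizer of $\varphi$ on $B$.

*Step 2: smoothing.* Fix $\mathcal Q$ and $Q$ as in (i). Let $g_i^\nu(\cdot,Q_t)$ and $\theta_\nu$ be the convolutions of $g_i(\cdot,Q_t)$ and $s\mapsto Ms^+$ with smooth probability kernels supported within distance $1/\nu$ of the origin. Put

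$$
\varphi_t^\nu(x):=g_0^\nu(x,Q_t)-\langle a,x\rangle+\sum_{i=1}^p\theta_\nu\big(g_i^\nu(x,Q_t)-b_i\big),
$$

$$
\lambda_i^\nu(t,x):=\theta_\nu'\big(g_i^\nu(x,Q_t)-b_i\big)\in[0,M].
$$

We have $\nabla g_i^\nu(x,Q_t)\in\operatorname{cl\,conv}\partial g_i(x+\nu^{-1}\mathbf B,Q_t)$. Moreover, $g_i(\cdot,Q_t)-g_i(\cdot,Q_{t'})$ has local Lipschitz constant $O(|t-t'|)$. Upper semicontinuity and convexity of the subdifferential now give the following limit property: if

$$
\nabla\varphi^\nu_{t_\nu}(x_\nu)=0\quad\text{and}\quad\big(t_\nu,x_\nu,\lambda^\nu(t_\nu,x_\nu)\big)\to(t,x,\lambda),
$$

then $(x,\lambda)$ solves (3.6) for $Q_t$. In particular, the critical points of $\varphi_0^\nu$ in $B$ converge to $\bar x$.

*Step 3: the degree.* Subtract a common constant so that $\varphi(\bar x)=0$. Put $\beta=\frac12\min_{\operatorname{bd}B}\varphi>0$. Choose $\rho\in(0,\varepsilon)$ with $\varphi<\beta/2$ on $B':=\bar x+\rho\mathbf B$, and put

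$$
\alpha=\tfrac12\min\{\varphi(x):\rho\le\|x-\bar x\|\le\varepsilon\}\in(0,\beta).
$$

The functions $\varphi_0^\nu$ converge uniformly to $\varphi$ on $B$. For large $\nu$, all their critical points in $B$ have value below $\alpha$, and the hypotheses of Proposition 2.6(i) hold with $O=\operatorname{int}B$. By excision, $\deg(\nabla\varphi_0^\nu,\operatorname{int}B,0)=1$.

*Step 4: continuation.* Apply Proposition 2.6(ii) to $(t,x)\mapsto\nabla\varphi_t^\nu(x)$, and lift the resulting connected set by $\lambda^\nu$. We obtain compact connected subsets of $[0,1]\times B\times[0,M]^p$. A subsequence converges in the Hausdorff distance to a compact connected set $\Sigma$.

By Step 2, each $(t,x,\lambda)\in\Sigma$ solves (3.6) for $Q_t$. By Step 1, $\Sigma$ contains $(0,\bar z)$. It also contains a point with $t=1$ or with $\|x-\bar x\|=\varepsilon$.

Let $S$ be the projection of $\Sigma$ onto the variables $(x,\lambda)$. Its points at distance less than $\varepsilon$ from $\bar z$ are KKT pairs in $(R+1)\mathbf B$ for measures in $\mathcal Q$. Proposition 3.3 and Lemma 2.5 give

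$$
S\subset\bar z+L_{\mathcal Q}(w)\delta\,\mathbf B.
$$

So $\|x-\bar x\|=\varepsilon$ is impossible, $\Sigma$ reaches $t=1$, and all points of $S$ are KKT pairs. This proves (i).

*Step 5: proof of (ii).* By (3.1), the function $\sum_{j\ge2}j^{-\gamma}L_{\Gamma(P,2^{-j})}$ is integrable for each rational $\gamma>1$. Outside a further null set, therefore,

$$
L_{\Gamma(P,2^{-j})}(w)=o(j^\gamma)\quad\text{for all }\gamma>1.
$$

Apply (i) with $2^{-j-1}<\Delta\le2^{-j}$. □

By Markov's inequality, the factor in (3.5) is at most $T$ outside a set of $w$ of measure $2C/T$, whatever $P$ and $\delta$ are. For convex problems, the radius $\varepsilon$ can be taken to be $1$, and all perturbed KKT pairs are controlled.

**Theorem 3.6** *Let Assumptions 3.1 and 3.2 hold, and let $G_i(\cdot,\xi)$ be convex for all $\xi\in\Xi$ and $i=0,\dots,p$. Put*

$$
\mathcal W_P:=\{w\in R\mathbf B:\ Z(P,w)\cap R\mathbf B\ne\emptyset\}.
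$$

*For almost every $w\in\mathcal W_P$, the set $Z(P,w)$ is a single point $z_P(w)$. Define*

$$
\mathcal E(Q,w):=\min\Big\{1,\ \sup_{z\in Z(Q,w)}\|z-z_P(w)\|\Big\},
$$

*with $\mathcal E(Q,w):=1$ if $Z(Q,w)=\emptyset$. There is a constant $C$, depending only on the integrands and $R$, such that for all $P,Q\in\mathcal P(\Xi)$ and $\delta>0$,*

$$
\int_{\mathcal W_P}\mathcal E(Q,w)\,\mathrm dw\le C\big(\mathbf d_{\mathcal F}(P,Q)+W_1(P,Q)\big),\tag{3.7}
$$

$$
\int_{\mathcal W_P}\sup_{Q\in\Gamma(P,\delta)}\mathcal E(Q,w)\,\mathrm dw\le C\delta.\tag{3.8}
$$

*The integrals are understood as upper integrals.*

**Proof** The set $Z(Q,w)$ is the convex set of saddle points of the Lagrangian on $\mathbb R^n\times\mathbb R^p_+$. Proposition 3.4(i) gives the uniqueness claim. Write $z_P(w)=\bar z=(\bar x,\bar\lambda)$.

Let $\mathcal Q$ be a $\delta$-family at $P$ with $L_{\mathcal Q}(w)\delta<1$, and let $Q\in\mathcal Q$. Let $S_t$ be the set of saddle points of the Lagrangian of problem $(Q_t,w)$ on

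$$
(\bar x+\mathbf B)\times\big((\bar\lambda+\mathbf B)\cap\mathbb R^p_+\big).
$$

By the minimax theorem, $S_t$ is nonempty, compact and convex. The mapping $t\mapsto S_t$ has closed graph and bounded range, so $S=\bigcup_tS_t$ is connected. It contains $\bar z$.

By convexity, a point of $S_t$ at distance less than $1$ from $\bar z$ belongs to $Z(Q_t,w)$. Proposition 3.3 and Lemma 2.5 give $S\subset\bar z+L_{\mathcal Q}(w)\delta\mathbf B$. In particular, $\emptyset\ne S_1\subset Z(Q,w)$.

If $Z(Q,w)$ had a point outside this ball, convexity would give one whose distance from $\bar z$ lies strictly between $L_{\mathcal Q}(w)\delta$ and $1$. That point would belong to $S_1$, a contradiction. Thus

$$
\sup_{Q\in\mathcal Q}\mathcal E(Q,w)\le L_{\mathcal Q}(w)\delta.
$$

This inequality is trivial when $L_{\mathcal Q}(w)\delta\ge1$. Integrating it for the two kinds of families gives (3.7) and (3.8) when the size of the perturbation is at most $1/3$. For larger sizes, use $\mathcal E\le1$. □

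We next return to a prescribed solution, as in [1].

**Theorem 3.7** *Let Assumptions 3.1 and 3.2 hold, and let $\bar z=(\bar x,\bar\lambda)\in Z(P,0)\cap R\mathbf B$. Suppose that the functions $g_i(\cdot,P)$ are $C^2$ near $\bar x$, that $\bar\lambda$ is the unique multiplier at $\bar x$, and that the Hessian of the Lagrangian is positive on the nonzero vectors of the critical cone. Suppose also that either*

*(a) $P$ has a bounded density and bounded support, and $\Delta:=\mathbf d_{\mathcal F}(P,Q)+\pi(P,Q)$; or*

*(b) all $V_i$ vanish, and $\Delta:=\mathbf d_{\mathcal F}(P,Q)$.*

*Then there are $\delta,\varepsilon,\widehat L>0$ such that, whenever $\Delta<\delta$:*

*(i) problem $(Q,0)$ has a local minimizer in $\bar x+\varepsilon\mathbf B$ that satisfies the KKT conditions;*

*(ii) every $(x,\lambda)\in Z(Q,0)$ with $\|x-\bar x\|\le\varepsilon$ satisfies $\|(x,\lambda)-\bar z\|\le\widehat L\Delta$.*

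**Proof** In case (a), apply Proposition 2.3 to the families

$$
V_i(x,\cdot)\quad\text{and}\quad\frac{V_i(x',\cdot)-V_i(x,\cdot)}{\|x'-x\|},\qquad x\ne x'\text{ in }(R+1)\mathbf B.
$$

In both cases we find that, near $\bar x$,

$$
|g_i(x,Q)-g_i(x,P)|\le C\Delta,\qquad\partial g_i(x,Q)\subset\nabla g_i(x,P)+C\Delta\mathbf B.\tag{3.9}
$$

Uniqueness of the multiplier implies the Mangasarian-Fromovitz condition. So there is $d_0$ with $\langle\nabla g_i(\bar x,P),d_0\rangle\le-2$ for all active $i$. For small $\varepsilon$ and $\delta$, all subgradients of these constraints for $Q$ on $\bar x+\varepsilon\mathbf B$ have inner product at most $-1$ with $d_0$. The other constraints remain inactive.

Consequently the multipliers in (ii) are uniformly bounded. By (3.9), they tend to $\bar\lambda$ as $(x,\Delta)\to(\bar x,0)$. Each pair in (ii) belongs to $Z(P,w)$ for

$$
a=\nabla g_0(x,P)+\sum_i\lambda_i\nabla g_i(x,P),\qquad b_i=g_i(x,P)-g_i(x,Q),
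$$

and $\|w\|=O(\Delta)$ by (3.9). For $C^2$ data with a unique multiplier and second-order sufficiency, it is known [3, 4] that $\|z-\bar z\|\le\kappa\|w\|$ for some $\kappa$, all small $w$, and all $z\in Z(P,w)$ near $\bar z$. This proves (ii).

For (i), take $\varepsilon$ so small that $\bar x$ is the unique minimizer of problem $(P,0)$ on $\bar x+\varepsilon\mathbf B$. By (3.9), the point $\bar x+C\Delta d_0$ is feasible for $Q$ when $\Delta$ is small. Hence minimizers for $Q$ on this ball exist and converge to $\bar x$ as $\Delta\to0$. They are eventually interior, and Clarke's multiplier rule applies. The direction $d_0$ excludes a zero multiplier on the objective. □

LICQ and SSOSC imply the multiplier and curvature hypotheses, so case (b) contains [1, Theorem 3.7]. That case is essentially classical [3, 4]. Case (a) allows nonsmooth integrands and arbitrary nearby measures, including discrete ones.

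**Example 3.8** Let $n=1$, $p=0$, $\Xi=[0,1]$, $U_0=0$ and $G_0(x,\xi)=(x-\xi)^+$. For $a\in(0,1)$, the solutions $x_Q(a)$ are the $a$-quantiles of $Q$. Therefore

$$
\int_0^1|x_Q(a)-x_P(a)|\,\mathrm da=W_1(P,Q),
$$

and the order in (3.7) is optimal.

Let $P$ be the unit mass at $0$, and let $Q$ move mass $t$ to $1$. Then $W_1(P,Q)=t$, while the $L^q$ error is $t^{1/q}$. So $L^1$ cannot be replaced by $L^q$ for any $q>1$.

Finally, let $P$ be uniform and $a,s\in(0,1/2)$. Moving the mass of $[a,a+s]$ to $a+s$ costs $W_1=s^2/2$ and makes $a+s$ a solution. So $W_1$ cannot replace $\pi$ in (3.8) or in Theorem 3.7.

**Example 3.9** Definability cannot be omitted from Assumption 3.2. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz and supported in $[1/2,2]$, with $\chi(1)=1$. Take $p=0$, $\Xi=[0,1]$, $U_0=0$ and

$$
V_0(x,\xi)=x^2+\sum_{j\ge1}4^{-j}\chi(4^j\xi)\sin(2^jx).
$$

This function satisfies the other requirements of Assumption 3.2, and $1\le\partial_x^2V_0\le3$. For unit masses $P$ at $0$ and $Q$ at $4^{-j}$,

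$$
|x_Q(a)-x_P(a)|=2^{-j-1}\big|\cos\big(2^jx_Q(a)\big)\big|.
$$

Since $1/3\le x_Q'(a)\le1$, the integral over $a\in(0,1)$ is of order $2^{-j}=W_1(P,Q)^{1/2}$.

## 4. Conclusions

For integrands made of a smooth part and a Lipschitz definable part, we have shown that the KKT solution path satisfies a linear estimate in the mean over bounded sets of tilts and shifts. The constant is the same for all probability measures, and no constraint qualification or second-order condition is required. For convex problems with bounded support and $U_i=0$, for instance, quantization with $J$ scenarios gives a mean truncated KKT error $O(J^{-1/m})$ by (3.7).

Two questions remain open. We do not know whether the logarithm in Theorem 3.5(ii) can be removed. Also, for nonconvex problems that theorem produces KKT pairs, and we have not shown that they can be chosen to be local minimizers.
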